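# A Rigidity Theorem for Exact Semidefinite Reformulations of Conic Quadratically Constrained Quadratic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract:** By the S-lemma, the cone of quadratic functions that are nonnegative over an ellipsoid is semidefinite representable. We show that a positively curved domain with this property can differ from a quadric in very few directions. Let the cone be semidefinite representable for a compact set in $\mathbb{R}^n$, $n\ge5$. Then, at every smooth exposed boundary point of positive curvature, the cubic term of the boundary is a product of three linear forms modulo the quadratic term. The factors can be taken real if $n\ge6$. It follows that, for $n\ge6$, a convex body with analytic boundary and a representable cone has an ellipsoidal section of codimension at most three through each point of a dense subset of its boundary. Where the splitting fails, no valid constraints over semidefinite representable cones make the copositiveness condition necessary for global optimality. Under rank and regularity assumptions, it fails for a single robust quadratic constraint and for a single double well constraint. We do not prove that the splitting is sufficient.

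**Key words:** *conic quadratically constrained quadratic programming; cone of nonnegative quadratic functions; S-lemma; spectrahedral shadow; copositiveness condition*

**Mathematics Subject Classification:** *90C20, 90C22, 90C26, 14P10, 53A15*

## 1 Introduction

Write $\mathcal S^N_+$ for the cone of positive semidefinite matrices of order $N$. A convex cone is *semidefinite representable* (SDr in short) if it is a linear image of the intersection of some $\mathcal S^N_+$ with a linear subspace. No bound is placed on $N$. A *quadratic* is a real polynomial of degree at most two.

For a proper cone $\mathcal K\subset\mathbb R^m$ and quadratics $f,g_1,\dots,g_m$ on $\mathbb R^n$, we study the problem

$$\min\ f(x)\quad\text{s.t.}\quad x\in F=\{x\in\mathbb R^n\mid g(x)\in\mathcal K\}.\qquad\text{(CQCQP)}\tag{1.1}$$

Its optimal value is the largest $\sigma$ for which $f-\sigma$ lies in the cone of Sturm and Zhang [22],

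$$\mathcal D(F)=\{q\text{ quadratic}\mid q\ge0\text{ on }F\}.$$

If $\mathcal D(F)$ is SDr, one system of linear matrix inequalities therefore solves (1.1) for all objectives.

A nonpolyhedral $\mathcal K$ allows boundaries that are not made of quadrics. Jin, Fang, Lu and Xing [13] motivate (1.1) by two such constraints. A quadratic constraint under ellipsoidal uncertainty has the form

$$\|(g_1(x),\dots,g_m(x))\|\le g_0(x),\tag{1.2}$$

and a double well constraint has the form

$$\tfrac12g_1(x)^2+g_2(x)\le0.\tag{1.3}$$

Extending Lu et al. [15], they give a sufficient condition for global optimality, the copositiveness condition, and a scheme that replaces $\mathcal D(F)$ by a computable inner cone. They close by noting that larger inner cones give better results, and by asking how to add valid conic constraints so that the dual problem has the desired properties. The underlying question is for which domains this program can be completed.

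On the positive side, the S-lemma [19] covers ellipsoids. Exact representations are also known for ellipsoids with nonintersecting cuts or hollows [22, 5, 23], for some sets of low dimension [1, 24], and for some second order cone constraints [14]. All these domains are bounded by quadrics and hyperplanes. On the negative side, Scheiderer [21] found the first convex semialgebraic sets that are not SDr. Bodirsky, Kummer and Thom [4] proved that the copositive cone of order at least five is not SDr, and Nishijima [17] extended this to symmetric cones of rank at least five. The last two results concern domains with corners. A convex body with a nonsingular, positively curved algebraic boundary has a semidefinite lift by Helton and Nie [11], but this does not give one for $\mathcal D(F)$. We know of no earlier restriction that applies to an arbitrary smooth domain.

In this paper we prove such a restriction. Near a smooth exposed point of positive curvature, write the boundary of a compact set $F$ as

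$$w=|u|^2+h(u)+O(|u|^4),$$

where $h$ is a cubic form. By the classical theorem of Maschke, Pick and Berwald [18], the boundary is a quadric when $|u|^2$ divides $h$ at every point. We show that, if $n\ge5$ and $\mathcal D(F)$ is SDr, then $h$ is a product of three linear forms modulo $|u|^2$ (Theorem 3.3). For $n\ge6$ we integrate this condition. On a dense open subset, this part of the boundary is foliated by quadrics of codimension at most three, however large $n$ is (Theorem 4.1). Neither theorem assumes convexity or uses a complexity hypothesis.

The reduction to sums of squares follows Gouveia, Parrilo and Thomas [9] and Scheiderer [21]; see also Fawzi [7]. It leads to cubic polynomials regularized by $|u|^4$. Cartis and Zhu [6] asked when these are sums of squares, and showed that nonnegativity suffices if $|u|^2$ divides the cubic term. Theorem 3.2 is a partial converse. Its proof uses a Cayley–Bacharach relation, in the manner of Hilbert [12] and Blekherman [2].

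In Section 2, we relate the copositiveness condition to representability and reduce to sums of squares. The splitting is proved in Section 3 and integrated in Section 4. In Section 5, we treat (1.2) and (1.3) and give an example in $\mathbb R^5$. Section 6 states what remains open.

## 2 KKT Conditions and Semidefinite Reformulation

Throughout, $F$ is compact with nonempty interior. Let $L(x,\lambda)=f(x)-\lambda^Tg(x)$. A pair $(x^*,\lambda^*)\in F\times\mathcal K^*$ is a KKT solution if $\nabla_xL(x^*,\lambda^*)=0$ and $(\lambda^*)^Tg(x^*)=0$. It satisfies the *copositiveness condition* of [13] if

$$L(\cdot,\lambda^*)-f(x^*)\in\mathcal D(F).$$

We call the condition *necessary* for the description $(g,\mathcal K)$ if, for every quadratic $f$, it holds at every global minimizer with some $\lambda^*$. Put $\mathcal G=\{\lambda^Tg\mid\lambda\in\mathcal K^*\}$, and identify $\mathcal S^{n+1}_+$ with the globally nonnegative quadratics.

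**Theorem 2.1.** *If the copositiveness condition is necessary for $(g,\mathcal K)$, then $\mathcal D(F)=\operatorname{cl}(\mathcal S^{n+1}_++\mathcal G)$.*

*Proof.* The inclusion $\supset$ is clear. The cone $\mathcal D(F)$ is closed and pointed, so by Straszewicz's theorem [20, Section 18] it is the closed convex hull of its exposed rays. Let $q\notin\mathcal G$ span such a ray. Since $F$ is compact, the exposing functional is a positive combination of evaluations at a finite nonempty set $Z\subset F$.

Each $x^*\in Z$ minimizes $f=q$ with value zero. Hence $q=(\lambda^*)^Tg+L(\cdot,\lambda^*)$, with both terms in $\mathcal D(F)$. Both are multiples of $q$, and the second is nonzero. Therefore $\nabla q(x^*)=0$.

Thus $Z$ lies in the proper affine subspace $\{\nabla q=0\}$. If $\ell\ne0$ is an affine function vanishing there, then $\ell^2$ lies on the exposed ray. So $q\in\mathcal S^{n+1}_+$. □

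Sums, linear images, duals and closures of SDr cones are SDr [8, 16]. This gives the next result.

**Corollary 2.2.** *Suppose $\mathcal D(F)$ is not SDr. Take any description $(g,\mathcal K)$ of $F$ with $\mathcal K$ SDr, including any added valid constraints. Then the copositiveness condition is not necessary for it. Moreover, for every SDr cone $\mathcal C\subset\mathcal D(F)$ there is a quadratic $f$ with*

$$\sup\{\sigma\mid f-\sigma\in\mathcal C+\mathcal G\}<\min_Ff.$$

The left side is the bound computed by the scheme of [13]. The corollary also covers each fixed level of a sum of squares hierarchy. The following lemma is from [9, 21].

**Lemma 2.3.** *If $\mathcal D(F)$ is SDr, then $F$ is semialgebraic, and there is a finite-dimensional space $U$ of semialgebraic functions on $F$ such that each $q\in\mathcal D(F)$ is a sum of squares of elements of $U$.*

*Proof.* A point outside $F$ is cut off by the complement of a small ball. Hence $F=\{x\mid q(x)\ge0\ \forall q\in\mathcal D(F)\}$, which is semialgebraic.

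Write $\mathcal D(F)=\pi(\mathcal S^N_+\cap\mathcal L)$ with $N$ minimal. Then $\mathcal L$ contains a positive definite matrix. For $x\in F$, the functional $X\mapsto\pi(X)(x)$ is nonnegative on $\mathcal S^N_+\cap\mathcal L$. By conic duality it equals $X\mapsto\operatorname{tr}(A(x)X)$ on $\mathcal L$ for some $A(x)\in\mathcal S^N_+$. We can choose $A$ semialgebraic [3]. Then $\pi(X)(x)$ is the sum of the squared entries of $X^{1/2}A(x)^{1/2}$, so the entries of $A(x)^{1/2}$ span a suitable $U$. □

Put $d=n-1$. We call $x\in\partial F$ a *round point* if there are affine coordinates $(u,w)\in\mathbb R^d\times\mathbb R$ centered at $x$ such that $w>0$ on $F\setminus\{x\}$ and, near $x$,

$$F=\{w\ge\varphi(u)\},\qquad\varphi\in C^\infty,\qquad\varphi(u)=|u|^2+h(u)+O(|u|^4).\tag{2.1}$$

The cubic form $h$ is the *cubic term* at $x$. Round points form an open subset of $\partial F$. For convex $F$, they are the smooth boundary points of positive curvature. Every compact smooth domain has one, for example a point farthest from the origin.

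We call a cubic form $h$ *SOS-exact* if every strictly positive polynomial

$$\Phi(u)=|u|^4+h(u)+\ell(u)|u|^2+r(u),\qquad\ell\text{ linear},\ r\text{ quadratic},\tag{2.2}$$

is a sum of squares of polynomials.

**Proposition 2.4.** *If $\mathcal D(F)$ is SDr, then the cubic term is SOS-exact on a dense subset of the round points.*

*Proof.* On a dense open subset of the round points, the restrictions to $\partial F$ of all functions in $U$ are analytic [3]. Fix such a point and a strictly positive $\Phi$ as in (2.2). Define the quadratic

$$q_\varepsilon(u,w)=w^2+\varepsilon(w-|u|^2)+\varepsilon\ell(u)w+\varepsilon^4r(u/\varepsilon).$$

By (2.1),

$$q_\varepsilon(u,\varphi(u))=\varepsilon^4\Phi(u/\varepsilon)+O(|u|^5+\varepsilon|u|^4).\tag{2.3}$$

We have $\varepsilon^4\Phi(u/\varepsilon)\ge c(|u|^4+\varepsilon^4)$ for some $c>0$, so (2.3) is positive for small $u$ and $\varepsilon$. Also $\partial_wq_\varepsilon=2w+\varepsilon(1+\ell(u))>0$ for $w\ge0$ and small $u$. Thus $q_\varepsilon\ge0$ on a fixed neighborhood of the point in $F$. On the rest of $F$, $w$ is bounded away from zero and $q_\varepsilon=w^2+O(\varepsilon)$. Hence $q_\varepsilon\in\mathcal D(F)$ for small $\varepsilon$.

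Consider the germs at $u=0$ of the restrictions of $U$ to the graph of $\varphi$. Filtering by order of vanishing gives a basis $\psi_1,\dots,\psi_s$ whose lowest homogeneous parts are linearly independent. Let $k_j$ be their degrees. The vector $\Psi_\varepsilon(u)=(\varepsilon^{-k_j}\psi_j(\varepsilon u))_j$ converges to a vector $\Psi_0$ of linearly independent polynomials. By Lemma 2.3,

$$\varepsilon^{-4}q_\varepsilon(\varepsilon u,\varphi(\varepsilon u))=\Psi_\varepsilon(u)^TG_\varepsilon\Psi_\varepsilon(u),\qquad G_\varepsilon\in\mathcal S^s_+.$$

The left side tends to $\Phi(u)$. Evaluating at $s$ points where the values of $\Psi_0$ are independent shows that $G_\varepsilon$ is bounded. A limit point $G$ gives $\Phi=\Psi_0^TG\Psi_0$. □

## 3 Splitting of the Cubic Term

In this section the dot denotes the complex bilinear extension of the inner product.

SOS-exactness depends only on $h$ modulo $|u|^2$. It also passes to the restriction of $h$ to a subspace $E$. Indeed, extend a strictly positive polynomial (2.2) from $E$ to $\mathbb R^d$. The set where the extension is nonpositive is compact and misses $E$, so adding a large multiple of $\operatorname{dist}(u,E)^2$ makes it strictly positive.

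**Lemma 3.1.** *Let $e_1,e_2$ be orthonormal, $W=\operatorname{span}(e_1,e_2)$ and $\zeta=e_1+ie_2$. Suppose $h(\zeta)=0$, and define $\xi(e)=\nabla h(\zeta)\cdot e$ for $e\in W^\perp$. If there are orthonormal $e_3,e_4\in W^\perp$ with*

$$\xi(e_3)\ne0,\qquad\left|\operatorname{Im}\frac{\xi(e_4)}{\xi(e_3)}\right|>1,\tag{3.1}$$

*then $h$ is not SOS-exact.*

*Proof.* We construct a sum of three squares with six zeros in $\mathbb R^3$, and then perturb it in the fourth direction.

*Step 1: normalization.* Since $h(\zeta)=0$, we may subtract a multiple of $|u|^2$ so that $h|_W=0$. This does not change $\xi$. For $e\in W^\perp$, write the binary form $\partial_eh|_W$ as $\sigma(e)|y|^2$ plus a traceless form. By (3.1), the quadratic form $|\xi(e)|^2$ has rank two, so it is not a square. Therefore

$$4\big(h(e)-\sigma(e)|e|^2\big)^2-|\xi(e)|^2|e|^4$$

is not the zero polynomial. As (3.1) is an open condition, we may assume that this polynomial is nonzero at $e_3$. Rotating $e_1,e_2$ multiplies $\xi$ by a phase, so we may also assume $\xi(e_3)=8\mu>0$.

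Restrict $h$ to $\operatorname{span}(e_1,\dots,e_4)$, with coordinates $u=(v,z)$ and $v=(y_1,y_2,t)$. Then

$$h(v,0)\equiv4\mu t(y_1^2-y_2^2)+4t^2k(v)\pmod{|v|^2},$$

where $k$ is linear and $\nu=k(e_3)=(h(e_3)-\sigma(e_3))/4\ne\pm\mu$. The quadratic form $Q(v)=\partial_zh(v,0)$ satisfies

$$|\operatorname{Im}Q(\zeta)|>8\mu.\tag{3.2}$$

*Step 2: six zeros.* Put

$$R_0=t^2-|y|^2+k(v)+\kappa,\qquad R_1=(2t+\mu)y_1-\varepsilon,\qquad R_2=(2t-\mu)y_2-\varepsilon.$$

Expanding gives, for some linear $\ell$ and quadratic $r$,

$$R_0^2+R_1^2+R_2^2=|v|^4+h(v,0)+\ell(v)|v|^2+r(v).\tag{3.3}$$

Since $\nu\ne\pm\mu$, we can choose $\kappa$ so that $t^2+\nu t+\kappa$ has two distinct real roots and is positive at $t=\pm\mu/2$.

For $\varepsilon>0$, the equations $R_1=R_2=0$ define the curve $y_1=\varepsilon/(2t+\mu)$, $y_2=\varepsilon/(2t-\mu)$. Along it, $R_0$ tends to $-\infty$ at both poles. Away from the poles, $R_0$ is close to $t^2+\nu t+\kappa$ when $\varepsilon$ is small. So $R_0$ has a zero near each of the two roots and a zero on each side of each pole. Its numerator has degree six, so there are no others. Fix such an $\varepsilon$ and call these points $v_1,\dots,v_6$.

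By partial fractions, the restrictions of quadratics to the curve include all $p(t)/(4t^2-\mu^2)^2$ with $\deg p\le6$. Hence quadratics take arbitrary values at the $v_j$, and those vanishing there form a space of dimension four. A basis is $R_0,R_1,R_2$ and

$$R_3=y_2R_1-y_1R_2=2\mu y_1y_2+\varepsilon(y_1-y_2).$$

The leading forms of this basis take the values $0,0,0,2\mu i$ at $\zeta$. Consequently there are real $\gamma_j$ such that every quadratic $S$, with part $S_2$ of degree two, satisfies

$$\operatorname{Re}S_2(\zeta)=\sum_{j=1}^6\gamma_jS(v_j).\tag{3.4}$$

*Step 3: a positive polynomial.* Let $\Gamma=\sum|\gamma_j|$. By (3.2), we can fix $\eta>0$ with

$$8\mu+4\Gamma\sqrt\eta<|\operatorname{Im}Q(\zeta)|.\tag{3.5}$$

Choose a quadratic $\omega$ with $\omega(v_j)=Q(v_j)^2/4+\eta$, and set

$$\Phi_\delta(u)=|u|^4+h(u)+\ell(v)|u|^2+r(v)+z^2/\delta+\delta\omega(v).$$

This polynomial is strictly positive for small $\delta>0$. Otherwise, take points with $\Phi_\delta\le0$ along a sequence $\delta\to0$. They are bounded, and by (3.3) they accumulate only at the points $(v_j,0)$. Near those points, for a constant $C$ and small $\delta$,

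$$\Phi_\delta\ge zQ+(1/\delta-C)z^2+\delta\omega\ge\delta\Big(\omega-\frac{Q^2}{4(1-C\delta)}\Big)>0,$$

which is a contradiction.

*Step 4: it is not a sum of squares.* Suppose $h$ is SOS-exact. Then, for all small $\delta$,

$$\Phi_\delta=\|a(v)+zb(v)+z^2c\|^2,$$

where $a=a_0+a_1+a_2$, $b=b_0+b_1$ and the constant $c$ take values in $\mathbb R^{15}$. Subscripts denote degrees, and everything depends on $\delta$. Comparing coefficients gives

$$\|a\|^2=R_0^2+R_1^2+R_2^2+\delta\omega,\tag{3.6}$$

$$a_2\cdot b_1=0,\qquad2a_2\cdot b_0+2a_1\cdot b_1=Q,\tag{3.7}$$

$$\|c\|=1,\qquad\|b_1\|^2+2c\cdot a_2=2|v|^2,\qquad\|b_0\|^2+2c\cdot a_0=1/\delta.\tag{3.8}$$

Thus $a$, $b_1$, $c$ and $\sqrt\delta\,b_0$ are bounded. Along a sequence $\delta\to0$, we have $a\to\bar a$, $b_1\to\bar b_1$ and $\sqrt\delta\,b_0\to s$, where $\|s\|=1$. We pass to further subsequences as needed, and estimate the two terms of $Q(\zeta)$ in (3.7).

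For the first term, put $z_j=-\delta Q(v_j)/2$. Then $\Phi_\delta(v_j,z_j)=\delta\eta+O(\delta^2)$, so

$$\big\|\delta^{-1/2}a(v_j)-\tfrac12Q(v_j)s\big\|\le\sqrt\eta+o(1).$$

By (3.6), $a_2(\zeta)\cdot a_2(\zeta)=(\zeta\cdot\zeta)^2=0$. Hence the real and imaginary parts of $a_2(\zeta)$ are orthogonal and have equal length. Applying (3.4) to $a$ and to $Q$, we obtain $\delta^{-1/2}a_2(\zeta)\to p+ip'$ with

$$p=\rho s+e,\qquad\rho=\tfrac12\operatorname{Re}Q(\zeta),\qquad\|e\|\le\Gamma\sqrt\eta,\qquad p'\perp p,\qquad\|p'\|=\|p\|.$$

If $|\rho|\le\|e\|$, then $|p'\cdot s|\le\|p\|\le2\|e\|$. Otherwise $|p'\cdot s|=|p'\cdot e|/|\rho|\le2\|e\|$. In both cases

$$\lim|\operatorname{Im}(2a_2(\zeta)\cdot b_0)|\le4\Gamma\sqrt\eta.\tag{3.9}$$

For the second term, $\bar a$ vanishes at the $v_j$, so $\bar a=\sum_{j=0}^3R_jf_j$ with $f_j\in\mathbb R^{15}$. Since $\bar a_2(\zeta)=0$, we have $f_3=0$. The forms $t^2-|y|^2$, $2ty_1$, $2ty_2$ are algebraically independent, so (3.6) shows that $f_0,f_1,f_2$ are orthonormal. By (3.7), the linear forms $m_j=f_j\cdot\bar b_1$ satisfy

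$$(t^2-|y|^2)m_0+2t(y_1m_1+y_2m_2)=0.$$

Here $t$ divides $m_0$, and setting $y=0$ gives $m_0=0$. Hence $(m_1,m_2)=\theta(y_2,-y_1)$ for a real $\theta$. Since $\|\bar a_2(e_1)\|=1$, (3.8) gives $\theta^2\le\|\bar b_1(e_1)\|^2\le4$. Therefore

$$|2\bar a_1(\zeta)\cdot\bar b_1(\zeta)|=|4\mu\theta i|\le8\mu.$$

Together with (3.7) and (3.9), this contradicts (3.5). □

The lemma imposes a real condition on the holomorphic map $\nabla h$, which is very restrictive.

**Theorem 3.2.** *Let $d\ge4$, and let $h$ be an SOS-exact cubic form on $\mathbb R^d$. Then*

$$h=\ell_1\ell_2\ell_3+\ell\,|u|^2\tag{3.10}$$

*for some complex linear forms $\ell_1,\ell_2,\ell_3,\ell$, possibly zero. If $d\ge5$, they can be chosen real.*

*Proof.* We may assume that $|u|^2$ does not divide $h$. Then $h$ cuts a divisor on the smooth projective quadric $\zeta\cdot\zeta=0$. Let $Y$ be a component of multiplicity one. At a general point $\zeta$ of the cone over $Y$, $\nabla h(\zeta)$ is not a multiple of $\zeta$.

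The vectors $\operatorname{Re}\zeta$ and $\operatorname{Im}\zeta$ are orthogonal and have equal length. Let $W$ be their span. Since $\nabla h(\zeta)\cdot\zeta=3h(\zeta)=0$, we can write

$$\nabla h(\zeta)=\alpha\zeta+\xi,\qquad0\ne\xi\in W^\perp\otimes\mathbb C.$$

Suppose the real linear map $e\mapsto\xi\cdot e$ from $W^\perp$ to $\mathbb C$ has rank two. Let $0<s_1\le s_2$ be its singular values, with singular vectors $z_1,z_2$.

- If $s_1<s_2$, then (3.1) holds with $e_3=z_1$ and $e_4=z_2$.
- If $d\ge5$, there is a unit vector $z_3$ in the kernel, and (3.1) holds with $e_3=(z_1+z_3)/\sqrt2$ and $e_4=z_2$.

By Lemma 3.1, rank two therefore requires $d=4$ and $s_1=s_2$, that is, $\xi\cdot\xi=0$. So one of two cases occurs.

*Case 1: the rank is one on a nonempty open subset of the cone over $Y$.* Locally $\nabla h(\zeta)=\alpha\zeta+\beta\nu$, where $\alpha,\beta,\nu$ are smooth, $\beta\ne0$, and $\nu$ is a real unit vector with $\nu\cdot\zeta=0$.

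Let $\zeta(s)$ be a holomorphic curve in this subset. Its derivative is orthogonal to $\zeta$ and to $\nabla h(\zeta)$, hence to $\nu$. Differentiating $\nu\cdot\zeta=0$ gives $\partial_s\nu\cdot\zeta=0$, and conjugation gives $\partial_{\bar s}\nu\cdot\bar\zeta=0$. Since $\nabla h(\zeta(s))$ is holomorphic,

$$(\partial_{\bar s}\alpha)\zeta+(\partial_{\bar s}\beta)\nu+\beta\,\partial_{\bar s}\nu=0.$$

Taking products with $\bar\zeta$ and with $\nu$ gives $\partial_{\bar s}\alpha=\partial_{\bar s}\beta=0$. Hence $\partial_{\bar s}\nu=0$, and the real vector $\nu$ is locally constant. Thus $Y$ lies in the hyperplane section $\nu\cdot\zeta=0$. That section is reduced and irreducible, so it equals $Y$.

*Case 2: $d=4$ and $\xi\cdot\xi=0$ at all general points.* The tangent plane $\{\zeta,\xi\}^\perp=\operatorname{span}(\zeta,\xi)$ is then totally isotropic. So $Y$ is everywhere tangent to a ruling of the quadric surface, and it is a line.

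Now let $d\ge5$. The ring $\mathbb C[u]/(|u|^2)$ is factorial [10, Exercise II.6.5]. The simple prime factors of $h$ in this ring are real linear forms, by Case 1. A repeated factor is linear and unique, hence real up to a scalar. Thus $h$ is congruent to a scalar times a product of three real linear forms. Taking real parts gives (3.10).

For $d=4$, the divisor has bidegree $(3,3)$. Its simple components have bidegree $(1,1)$, $(1,0)$ or $(0,1)$ by the two cases. The same holds for its repeated components, by degree. Pairing lines of opposite rulings writes the divisor as a sum of three plane sections, which gives (3.10). □

**Theorem 3.3 (Splitting).** *Let $F\subset\mathbb R^n$ be compact, $n\ge5$, and let $\mathcal D(F)$ be SDr. Then the cubic term at every round point has the form (3.10), with real linear forms if $n\ge6$.*

*Proof.* By Proposition 2.4 and Theorem 3.2, this holds on a dense subset of the round points. The coordinates (2.1), and hence $h$, can be chosen to vary continuously near any round point. No product of nonzero linear forms is divisible by $|u|^2$. By compactness of the unit spheres of linear forms, the products therefore form a closed cone modulo $|u|^2$. So (3.10) passes to limits. □

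## 4 Finding Ellipsoidal Sections

At a round point $x$, let $\mathcal O_x$ be the space of quadratics whose restriction to $\partial F$ has no Taylor terms of degree at most two at $x$. In the coordinates (2.1),

$$\mathcal O_x=\operatorname{span}\{w-|u|^2,\ u_1w,\dots,u_dw,\ w^2\}.\tag{4.1}$$

The cubic parts of the restrictions of these generators are $h$, $u_i|u|^2$ and $0$.

**Theorem 4.1 (Rigidity).** *Let $F\subset\mathbb R^n$ be compact, $n\ge6$, and let $\mathcal D(F)$ be SDr. For each $x$ in a dense open subset of the round points, there are an affine subspace $H\ni x$ of codimension at most three, transversal to $\partial F$, and a quadratic $q$ with $\nabla q(x)\ne0$, such that near $x$*

$$\partial F\cap H=\{q=0\}\cap H.$$

*These sections locally foliate $\partial F$, and $\{q=0\}$ agrees with $\partial F$ to second order along the section.*

*Proof.* By Theorem 3.3 and (4.1), there is $q_x\in\mathcal O_x$ with $\nabla q_x(x)\ne0$ whose cubic part $c_x$ is a product of three real linear forms. Put

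$$N_x=\{v\in T_x\partial F\mid\partial_vc_x=0\}.$$

This space has codimension $k\le3$ in the tangent space, so its dimension is at least two. Choose $q_x$ semialgebraically. On a dense open set, $q_x$ is smooth in $x$ and $k$ is locally constant. We work locally in this set. Let $w_x$ be an affine function, smooth in $x$, that defines the tangent hyperplane at $x$.

*Step 1: derivatives along $N$.* Fix a base point and use its coordinate $u$ as a chart of $\partial F$. In this chart,

$$q_x(u)=c_x(u-x)+e_x(u-x)+O(|u-x|^5),$$

where $e_x$ is a quartic form. Let $D_v$ denote the derivative with respect to $x$ in the direction $v$. At $x=0$,

$$(D_vq)(u)=-\partial_vc_0(u)+\big[(D_vc)(u)-\partial_ve_0(u)\big]+O(|u|^4).\tag{4.2}$$

In particular,

$$D_vq\in\mathcal O_0\iff v\in N_0.\tag{4.3}$$

Take orthogonal coordinates $u=(y,t)$ with $N_0=\{t=0\}$, and let $I$ be the ideal $(t_1,\dots,t_k)$. The form $c_x$ is a cubic in linear forms that define $N_x$ and vary smoothly. Hence $c_0\in I^3$ and $D_vc\in I^2$.

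For $v\in N_0$, write $D_vq=\alpha q_0+w\ell_v(u)+\beta w^2$. Comparing cubic parts in (4.2) gives

$$\partial_ve_0\equiv-\ell_v|u|^2\pmod{I^2}.\tag{4.4}$$

Write $e_0\equiv E(y)+\sum t_iC_i(y)$ modulo $I^2$. By (4.4), all first partial derivatives of $E$ and of the $C_i$ are divisible by $|y|^2$. A form with this property is divisible by $|y|^2$, by Euler's identity. Differentiating once more shows that it is divisible by $|y|^4$. Thus $C_i=0$ and $E=\kappa|y|^4$.

A change of chart alters $e_0$ only by an element of $I^2$. We may therefore subtract a smooth multiple of $w_x^2$ from $q_x$ so that $\kappa=0$ at every point. This leaves $c_x$ unchanged. Now (4.4) gives $\ell_v=0$. So, for every vector field $V$ in $N$,

$$D_Vq=\alpha(V)q+\beta(V)w^2.\tag{4.5}$$

*Step 2: integrability.* For vector fields $V,V'$ in $N$, differentiating (4.5) gives

$$D_{[V,V']}q\equiv2w\big(\beta(V')D_Vw-\beta(V)D_{V'}w\big)\pmod{\operatorname{span}(q,w^2)}.$$

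At a base point, $D_Vw$ is a fixed nonzero multiple of $V\cdot u$ modulo $w$. So the right side lies in $\mathcal O_x$, and $[V,V']$ lies in $N$ by (4.3). Applying (4.5) to $[V,V']$ then gives $\beta(V')V=\beta(V)V'$. Since $\dim N\ge2$, we get $\beta=0$.

By the Frobenius theorem, $N$ is tangent to a foliation. After scaling its coefficient vector to unit length, $q_x$ is constant on each leaf.

*Step 3: the leaves are sections.* Take local coordinates in which the leaves are the level sets of $\theta=(\theta_1,\dots,\theta_k)$, so that $q$ depends only on $\theta$. Fix a leaf $\Lambda$ and put $q_i=\partial q/\partial\theta_i$. By (4.2), $q_i|_{\partial F}$ vanishes together with its differential at each $x\in\Lambda$. Hence $q_i-\mu_i(x)q$ vanishes together with its gradient at $x$, for some number $\mu_i(x)$.

Let $x\ne x'$ lie in $\Lambda$. Every quadratic $p$ vanishing at both points satisfies $\nabla p(x)\cdot(x'-x)=-\nabla p(x')\cdot(x'-x)$. For $p=q$ this number is nonzero, because $x$ is round. Taking $p=q_i$ then gives $\mu_i(x)=\mu_i(x')$. So $B_i=q_i-\mu_iq$ does not depend on $x\in\Lambda$, and

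$$H=\{\nabla B_1=\dots=\nabla B_k=0\}$$

is an affine subspace containing $\Lambda$.

By (4.2), the quadratic part of $B_i$ on $T_x\partial F$ is $-\partial_ic_x$, where $\partial_i$ is the derivative in the direction $\partial/\partial\theta_i$. A tangent vector $v$ parallel to $H$ therefore satisfies $\partial_i\partial_vc_x=0$ for all $i$. These $k$ directions together with $N_x$ span the tangent space, so $v\in N_x$. Thus $\dim H\le d-k+1$.

The leaf contains points outside the tangent hyperplane at $x$. Hence $H$ is transversal and has dimension $n-k$. Near $x$, both $\partial F\cap H$ and $\{q=0\}\cap H$ are manifolds that contain $\Lambda$ and have its dimension. So both coincide with $\Lambda$. □

**Corollary 4.2.** *Let $F\subset\mathbb R^n$, $n\ge6$, be a convex body with real analytic boundary. If $\mathcal D(F)$ is SDr, then each point of a dense subset of $\partial F$ lies in an affine subspace $H$ for which $F\cap H$ is an ellipsoid of dimension at least $n-3$.*

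*Proof.* The Gauss curvature is analytic and not identically zero, so the round points are dense. Take $H$ and $q$ from Theorem 4.1. Since $H$ meets the interior of $F$, the set $\partial F\cap H$ is a connected analytic hypersurface of $H$. The nonzero quadratic $q|_H$ vanishes on an open part of it, hence on all of it. A convex body whose boundary lies in a quadric is an ellipsoid. □

## 5 Conic Constraints and Example

We now express the obstruction in terms of the data. Let $A_j$ be the matrix of the quadratic part of $g_j$.

**Proposition 5.1.** *Suppose that every nontrivial linear combination of $A_1,\dots,A_m$ has rank greater than $2m+8$. Let $\partial F=\{\psi\circ g=0\}$ near a round point $x$, where $\psi$ is smooth and $\nabla(\psi\circ g)(x)\ne0$. If $\mathcal D(F)$ is SDr, then $\nabla^2\psi(g(x))\nabla g(x)v$ is a multiple of $\nabla\psi(g(x))$ for every $v\in T_x\partial F$.*

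*Proof.* The quadratic Taylor polynomial $q$ of $\psi\circ g$ at $x$ lies in $\mathcal O_x$. Let $l_i$ be the differential of $g_i$ at $x$. The parts of degree two and three of $\psi(g(x+s))$ are

$$q_2=\sum\psi_j\,s^TA_js+\tfrac12\sum\psi_{ij}l_il_j,\qquad c=\sum\psi_{ij}\,l_i\,s^TA_js+\tfrac16\sum\psi_{ijk}l_il_jl_k.$$

The cubic part of $q|_{\partial F}$ is $-c$. By Theorem 3.3 and (4.1), $c=\ell_1\ell_2\ell_3+\ell q_2$ on the tangent space, with real linear forms.

The forms $l_1,\dots,l_m,\ell_1,\ell_2,\ell_3,\ell$ vanish on a tangent subspace $E$ of codimension at most $m+4$ in $\mathbb R^n$. Differentiate the last identity in the direction $v$ and restrict to $E$. This gives

$$\sum_j\Big(\sum_i\psi_{ij}l_i(v)-\ell(v)\psi_j\Big)s^TA_js=0,\qquad s\in E.$$

A quadratic form vanishing on $E$ has rank at most $2m+8$. Hence all the coefficients are zero. □

**Corollary 5.2.** *The cone $\mathcal D(F)$ is not SDr in either of the following cases.*

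*(a) $F$ is given by the robust constraint (1.2) with $m\ge2$ and has nonempty interior. The matrix $-A_0+\sum s_jA_j$ is positive definite for all $\|s\|\le1$. Every nontrivial combination of $A_0,\dots,A_m$ has rank greater than $2m+10$.*

*(b) $F$ is given by the double well constraint (1.3) and is nonempty and compact. Zero is a regular value of $\frac12g_1^2+g_2$. Every nontrivial combination of $A_1,A_2$ has rank greater than $12$.*

*Proof.* In both cases, a nontrivial combination of the $g_j$ plus a constant is an irreducible polynomial. Two independent such combinations are not proportional, so they cannot both vanish on a piece of a hypersurface. Suppose that $\mathcal D(F)$ is SDr.

(a) Put $\tilde g=(g_1,\dots,g_m)$ and $\psi=g_0-\|\tilde g\|$. The set $F$ is an intersection of ellipsoids, and $\tilde g\ne0$ at some boundary point. Near that point, $\psi\circ g$ is smooth with negative definite Hessian. Its gradient is nonzero, since it is concave and positive inside $F$. So the point is round.

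By Proposition 5.1, the derivative of $\tilde g$ along $\partial F$ is parallel to $\tilde g$ nearby. Hence $\tilde g=g_0s$ on a piece of $\partial F$, for a constant vector $s$. Thus $m\ge2$ independent combinations vanish there, a contradiction.

(b) The domain is smooth, so it has round points. Apply Proposition 5.1 with $\psi=\frac12g_1^2+g_2$. The vector $(l_1(v),0)$ must be a multiple of $(g_1,1)$, so $l_1(v)=0$. Hence $g_1$, and therefore $g_2$, is constant on a piece of $\partial F$, a contradiction. □

The rank assumption in (a) holds for generic data when $n>3m+10$, as generic diagonal matrices show. Theorem 3.3 can also be applied directly in small dimension.

**Example 5.3.** Let $Q=u_2^2+2u_3^2+3u_4^2$, and let $F\subset\mathbb R^5$ be the set of $(u,w)$ with

$$\begin{bmatrix}1&u_1+Q\\u_1+Q&w-w^2-u_2^2-u_3^2-u_4^2\end{bmatrix}\in\mathcal S^2_+.$$

This is one double well constraint, and the substitution $u_1\mapsto u_1+Q$ maps $F$ onto a ball. The origin is a round point with cubic term $h=2u_1Q$.

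The eigenvalues $0,1,2,3$ of $Q$ are distinct. Hence $Q=|u|^2=0$ is a smooth irreducible quartic curve in $\mathbb P^3$, and it lies in no plane. The form $h$ vanishes on this curve, so (3.10) is impossible. Thus $\mathcal D(F)$ is not SDr. By Corollary 2.2, every choice of valid semidefinite constraints and of an SDr inner cone leaves a gap for some quadratic objective.

## 6 Conclusion

In dimension at least five, an exact semidefinite reformulation of CQCQP over a compact domain requires the cubic term to split at every round point. In dimension at least six, it requires the round part of the boundary to be generically foliated by quadrics of codimension at most three. If the splitting fails at one round point, then neither added semidefinite constraints nor larger SDr inner cones make the scheme of [13] exact for all objectives.

These conditions are necessary, and we have not shown that they are sufficient. In particular, we do not decide the case of smooth bodies of revolution, so the number three may not be optimal. For $n\le4$, condition (3.10) with complex factors always holds and gives no information. Finally, the results concern exact reformulations valid for all objectives. They do not exclude good approximations, or algorithms of other kinds.
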